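# ALMOST EVERYWHERE CONSISTENCY OF BROWNIAN SHEET REGRESSION AND THE HYPERBOLIC MAXIMAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

A regression function on the unit square is estimated by its posterior mean under Barry's analysis of variance prior. Suppose that the $N$ design points are iid uniform, that the errors are iid, centred, independent of the design and have all moments, and that the smoothing parameters are nonrandom, bounded away from zero and $o(N)$. For every bounded Borel regression function the estimate is shown to converge, with probability one, at almost every point. Convergence at every point can fail even for a continuous function. The main step is a maximal inequality for the partial sums of a two-parameter martingale on a product space, taken along any increasing sequence of lower sets. It follows that the maximal hyperbolic cross multiplier in the plane is bounded on $L^p$ for $1<p<\infty$. This answers a question recorded by Seeger and Wright.

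*AMS subject classifications.* Primary 62G08, 42B25; secondary 60G48.
*Key words and phrases.* Bayes estimate, Brownian sheet, consistency, hyperbolic cross, maximal inequality.

## 1. Introduction and summary

Suppose that
$$Y_i=F(\mathbf x_i)+e_i,\qquad \mathbf x_i\in[0,1]^2,\quad i=1,\dots,N.$$
Barry (1986), extending Wahba (1978), gave the two main effects of $F$ Brownian motion priors and the interaction a Brownian sheet prior. Let $F_{kl}$ be the coefficients of $F$ in the orthonormal cosine basis $\{\phi_{kl}\}$. His Bayes estimate $\hat F_N$ minimises
$$\sum_i(Y_i-F(\mathbf x_i))^2+\sum_{k,l}w_{kl}F_{kl}^2,$$
where $w_{k0}=c_1\pi^2k^2$, $w_{0l}=c_2\pi^2l^2$, and $w_{kl}=c_{12}\pi^4k^2l^2$ for $kl\ne0$.

Barry proved consistency in average squared error for smooth $F$. Rates of convergence in tensor product spaces are given by Lin (2000) and Kalogridis (2026), among others. A map, however, is read at individual points, and the surface need not be smooth. Kernel and nearest neighbour estimates are consistent at almost every point without any smoothness (Devroye, 1981). We show that the Bayes estimate has this property too.

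**THEOREM A.** *Let the $\mathbf x_i$ be iid uniform. Let the $e_i$ be iid and independent of the design, with mean zero and all moments finite. Let $c_1,c_2,c_{12}$ be nonrandom, bounded away from zero and $o(N)$.*

(i) *If $F$ is Borel and belongs to $L^p$ for every $p<\infty$, then with probability one $\hat F_N\to F$ at almost every point of the square.*

(ii) *There is a continuous $F$ for which $\hat F_N(0,0)$ is unbounded with probability one.*

The conditions allow a fixed prior, as well as the whole range of parameters in Barry's consistency theorem. Part (ii) arises because the equivalent kernels are not bounded in $L^1$. For the same reason the usual comparison with a positive maximal function is unavailable. The interaction is smoothed by the multiplier $(1+\lambda^2k^2l^2)^{-1}$, and (i) rests on the following result.

**THEOREM B.** *Let $m$ be a Schwartz function on the line, or let $m(z)=(1+z^2)^{-1}$. Let $T_\lambda$ be the Fourier multiplier $m(\lambda\xi_1\xi_2)$ on the plane or the two-dimensional torus. Then*
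$$\Big\|\sup_{\lambda>0}|T_\lambda f|\Big\|_p\le C_{p,m}\|f\|_p,\qquad 1<p<\infty,$$
*and $T_\lambda f\to m(0)f$ almost everywhere as $\lambda\to0$. For $p=2$ the same holds for the hyperbolic Riesz means $m(z)=(1-z^2)_+^\alpha$ of every order $\alpha>0$.*

Seeger and Wright (2010, Section 5) list this inequality as open, already for lacunary $\lambda$, and trace it to earlier questions on hyperbolic Riesz means. Its analogue for general multipliers is false (Christ, Grafakos, Honzík and Seeger, 2005). The closest positive results known to us are those of Honzík (2014), whose bound grows logarithmically with the number of multipliers, and of Saari and Thiele (2017), who let $\lambda$ depend on the point in a Lipschitz manner.

Theorem B comes from a martingale inequality. Take filtrations $(\mathcal F_j)_{j\ge0}$ and $(\mathcal G_k)_{k\ge0}$ on two probability spaces. On their product put
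$$f_{jk}=E(f\mid\mathcal F_j\otimes\mathcal G_k),\qquad d_{jk}=f_{jk}-f_{j-1,k}-f_{j,k-1}+f_{j-1,k-1},$$
terms with a negative index being zero. A *lower set* is a set of index pairs which, with $(j,k)$, contains every $(j',k')$ such that $j'\le j$ and $k'\le k$.

**THEOREM C.** *For $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that for all nonrandom finite lower sets $\Lambda_1\subset\Lambda_2\subset\cdots$,*
$$\Big\|\sup_t\Big|\sum_{(j,k)\in\Lambda_t}d_{jk}\Big|\Big\|_p\le C_p\|f\|_p .$$

For rectangles this follows from Cairoli (1970). For arbitrary increasing sets it fails, since rearranged Haar series can diverge (Olevskii, 1975).

Sections 2 to 6 treat coin tossing. Two statements are proved together by induction on scale: sums over thin boxes are small (Section 4), and the partial sums oscillate only polynomially often (Section 5). The difficult case of the second statement occupies Section 6. Theorems C, B and A are deduced in Sections 7, 8 and 9.

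## 2. Coin tossing

Let $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$ be independent random signs, with their natural filtrations. Put
$$\mathcal X_j=\sigma(x_1,\dots,x_j,y),\qquad \mathcal Y_k=\sigma(x,y_1,\dots,y_k).$$
Assume that $f_{0k}=f_{j0}=0$. Each $d_{jk}$ is $x_jy_k$ times a function of $x_1,\dots,x_{j-1},y_1,\dots,y_{k-1}$.

Fix $\tau:\{1,\dots,n\}^2\to\{1,\dots,T\}$, nondecreasing in each argument, and let $\Lambda_t=\{\tau\le t\}$. We call $j,k$ *levels* and $t\in\{0,\dots,T\}$ *time*. A *box* is a product of two intervals of levels, and a *window* is an interval $(t,t']$ of times. For a box $B$ and a window $I$ write
$$S(B,I)=\sum_{(j,k)\in B,\ \tau(j,k)\in I}d_{jk},\qquad S^*f=\max_t|S([1,n]^2,(0,t])|.$$
Let $k_t(j)=\max\{k:\tau(j,k)\le t\}$, with $\max\emptyset=0$ and $k_t(0)=n$. Define $j_t(k)$ symmetrically. Constants never depend on $n$, $T$, $\tau$ or $f$.

Let $V_r$ be the $r$-variation seminorm of a finite sequence, and put $V=V_{5/2}$. The *$\varepsilon$-jumps* of a sequence are found successively. Each is the first index at which the sequence is at distance at least $\varepsilon$ from its value at the previous jump, or at the start. There are at most $(V/\varepsilon)^{5/2}$ of them. They divide the indices into *cells*, each running up to but excluding the next jump, on which the oscillation is less than $2\varepsilon$.

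An *$x$-martingale* $Z$ takes values in a Hilbert space and has $j$th difference equal to $x_j$ times an $\mathcal X_{j-1}$-measurable vector. We define $y$-martingales symmetrically. The sum $[Z]$ of the squared norms of the differences is predictable. By stopping, the inequalities of Pinelis (1994) and of Lépingle (1976; see also Pisier and Xu, 1988) give
$$\Pr\{\|Z_i\|\ge z\text{ and }[Z]_i\le b^2\text{ for some }i\}\le2e^{-z^2/2b^2},\tag{2.1}$$
$$\Pr\{V(Z)\ge z,\ [Z]_n\le b^2\}\le Cb^2/z^2.\tag{2.2}$$
For any sequence $Z$ and linear maps $\Theta_i$, the inequality of Young (1936) gives
$$\Big\|\sum_i\Theta_i(Z_i-Z_{i-1})\Big\|\le C\,V(Z)\{V_{3/2}(\Theta)+\max_i\|\Theta_i\|\}.\tag{2.3}$$

Define the row and column sequences $r_k(j)=\sum_{j'\le j}d_{j'k}$ and $s_j(k)=\sum_{k'\le k}d_{jk'}$. Put $[f]=\sum d_{jk}^2$. Let $G^2$ be the largest of
$$[f],\quad\sum_kV(r_k)^2,\quad\sum_jV(s_j)^2,\quad4\max_kE\{V(f_{\cdot n})^2\mid\mathcal Y_k\},\quad4\max_jE\{V(f_{n\cdot})^2\mid\mathcal X_j\}.$$
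By convexity, $V(f_{\cdot k})$ and $V(f_{j\cdot})$ are at most $G/2$. Moreover
$$\|G\|_p\le C_p\|f\|_p,\qquad2<p<\infty.\tag{2.4}$$
For the first and the last two terms this follows from the inequalities of Burkholder, Lépingle and Doob. For the second, let $U_j=\{\sum_kV(r_k|_{[0,j]})^2\}^{1/2}$. Lépingle's inequality in $L^2$, applied conditionally, gives
$$E(U_n-U_{j-1}\mid\mathcal X_j)\le C\,E([f]\mid\mathcal X_j)^{1/2}.$$
The Garsia–Neveu lemma (Garsia, 1973) then bounds $\|U_n\|_p$ by $C_p\|\max_jE([f]\mid\mathcal X_j)^{1/2}\|_p$. The third term is symmetric.

For a window $I$, let $o_k(I)$ be the largest absolute sum of consecutive terms of row $k$ with times in $I$. Let $o'_j(I)$ be the same for column $j$. The *energy* of $I$ is
$$e(I)=\sum_{\tau(j,k)\in I}d_{jk}^2+\sum_ko_k(I)^2+\sum_jo_j'(I)^2.$$
By Hölder's inequality,
$$\text{among any }\nu\text{ disjoint windows, one has }e(I)\le3G^2\nu^{-4/5}.\tag{2.5}$$

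Our goal until the end of Section 6 is the following.

**PROPOSITION 2.1.** *Let $A$ be a positive integer and $EG^5\le1$. For every power of two $H\ge H_0(A)$,*
$$\Pr\{S^*f>H,\ G\le1\}\le C_AH^{-A}.$$

From now on $H$ is large and constants may depend on $A$. The scales $\delta$ and $\lambda$ range over $1,\frac12,\frac14,\dots$.

## 3. A random grid

Call an interval $J$ of $x$-levels *$\delta$-thin* if
$$\sum_{j\in J}V(s_j)^2\le\delta^2,\qquad\sum_k\max_{J'\subset J}\Big|\sum_{j\in J'}d_{jk}\Big|^2\le\delta^2,\qquad\max_{J'\subset J,\,K}\Big|\sum_{J'\times K}d_{jk}\Big|\le\delta,$$
where $J'$ and $K$ are intervals. Thin intervals of $y$-levels are defined symmetrically. A box is $\delta$-thin if one of its sides is. When $G\le1$, every box is $1$-thin.

Put $\sigma_{-1}=\sigma_0=0$. Let $\sigma_{a+1}$ be the first $j>\sigma_a$ for which $(\sigma_a,j]$ is not $\delta$-thin, or $n$ if there is none. These are $\mathcal X$-stopping times. Define $\mathcal Y$-stopping times $\rho_b$ symmetrically. Together they form the *$\delta$-grid*. Let $m=m(\delta)$ be the least index with $\sigma_m=\rho_m=n$.

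A *slab box* is a box with a side contained in some $(\sigma_{a-1},\sigma_a]$ or $(\rho_{b-1},\rho_b]$. It consists of a $\delta$-thin box and part of one grid column or grid row.

**LEMMA 3.1.** $E\{m(\delta);G\le1\}\le C\delta^{-10}$.

PROOF. On $G\le1$, at most $\delta^{-2}$ disjoint intervals violate the first condition of thinness. By Hölder's inequality at most $\delta^{-5/2}$ violate the second.

For the third, put $\varepsilon=\delta/2$ and $k_0=0$. Let $\Gamma_i$ be the set of $\varepsilon/10$-jumps of $f_{\cdot k_i}$. Let $k_{i+1}$ be the first $k>k_i$, if any, at which $f_{\cdot k}$ oscillates by more than $\varepsilon$ on a cell of $\Gamma_i$. An interval violating the third condition must meet $\bigcup\Gamma_i$. It therefore suffices to count the stages $i$.

Consider the offending cell at $k=k_{i+1}$. On it $f_{\cdot k_i}$ is within $\varepsilon/10$ of a constant $c$. Changing sign if necessary, we may suppose that the maximum of $f_{\cdot k}$ on the cell exceeds $c+\varepsilon/2$. Walk from a maximiser $j_1$ towards a minimiser, and stop at the first $j_2$ where the value has dropped by at least $\varepsilon/4$. Every step of the walk starts from a level $j$ with
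$$|f_{jk_{i+1}}-f_{jk_i}|>\varepsilon/10.\tag{3.1}$$

Suppose that $E\{V(f_{\cdot n})^2\mid\mathcal Y_k\}\le1$. The difference $f_{j_1n}-f_{j_2n}$ then has conditional mean at least $\varepsilon/4$ and conditional second moment at most $1$. It is therefore at least $\varepsilon/8$ with conditional probability at least $\varepsilon^2/64$. In that event (3.1) holds at $j$ or $j-1$ for some $\varepsilon/20$-jump $j$ of $f_{\cdot n}$. Call such a stage witnessed.

At most $2(20G/\varepsilon)^{5/2}(10G/\varepsilon)^{5/2}$ stages are witnessed. Since $EG^5\le1$, the expected number of stages satisfying the supposition is at most $C\varepsilon^{-7}$. On $G\le1$ every stage satisfies it, and $|\Gamma_i|\le C\varepsilon^{-5/2}$. The $y$-levels are treated symmetrically. □

Given a grid and a threshold $\gamma>0$, consider the sequence
$$t\mapsto\big(S(B,(0,t])\big)_{B\subset\{j\le\sigma_a\}}$$
in the supremum norm over boxes. Let the *list* $L_a$ consist of $0$ and the $\gamma$-jumps of these sequences for the indices $0,\dots,a$. It is $\mathcal X_{\sigma_a}$-measurable and increases with $a$. Define the $\mathcal Y_{\rho_b}$-measurable list $L'_b$ symmetrically. Let $u_a(t)$ and $v_b(t)$ be the last members of $L_a$ and $L'_b$ not exceeding $t$.

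Say that the half-plane $\{j>\sigma_a\}$ is *settled at $t$* if $|S(B,I)|\le2\gamma$ for every box $B$ in it and every window $I\subset(u_a(t),t]$. For $\{k>\rho_b\}$ use $v_b(t)$ instead. Thus on a settled half-plane $t$ can be replaced by a time which is known before the signs of that half-plane are tossed.

**LEMMA 3.2.** *For every $t$ there are $a,b\le m$ such that $\{j>\sigma_a\}$ and $\{k>\rho_b\}$ are settled at $t$ and $(0,\sigma_{a-1}]\times(0,\rho_{b-1}]\subset\Lambda_t$.*

PROOF. Take the least settled indices $a$ and $b$. We may assume that both are positive. Suppose that $\tau(\sigma_{a-1},\rho_{b-1})>t$ and, by symmetry, that $u_{a-1}(t)\ge v_{b-1}(t)$. Then $\Lambda_t\cap\{j>\sigma_{a-1}\}$ lies in $\{k\le\rho_{b-1}\}$. There all box sums over windows in $(v_{b-1}(t),t]$ are at most $2\gamma$. Hence $\{j>\sigma_{a-1}\}$ is settled, a contradiction. □

Let $\omega(\delta)$ be the maximum of $|S(B,I)|$ over $\delta$-thin boxes and all windows. Let $\mathcal N(\lambda)$ be the largest number of disjoint windows $I$, each having a box $B$ with $|S(B,I)|\ge\lambda$. Every list has at most $(m+1)(\mathcal N(\gamma)+1)$ members. The two statements to be proved are
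$$(\mathrm I_\delta)\quad\omega(\delta)\le H\delta^{1/2},\qquad\qquad(\mathrm{II}_\lambda)\quad\mathcal N(\lambda)\le(H/\lambda)^q,$$
where $q=23999(A+23)$. No attempt is made to economise on exponents. We work on
$$\Omega_0=\{G\le1,\ m(\delta)\le H^A\delta^{-11}\text{ for all }\delta\}.$$
By Lemma 3.1, $\Pr(\{G\le1\}\setminus\Omega_0)\le CH^{-A}$.

In union bounds, members of a list are indexed by their positions. A martingale indexed by a missing position is taken to be zero.

## 4. Sums over thin boxes

**LEMMA 4.1.** *On $\Omega_0$, outside an event of probability $C\delta H^{-A}$, the statements $(\mathrm I_{\delta/1024})$ and $(\mathrm{II}_{\delta/2})$ imply $(\mathrm I_\delta)$.*

PROOF. Use the $\delta/1024$-grid and the threshold $\gamma=\delta/2$. Write $\omega'=\omega(\delta/1024)$. For $v\in L'_b$, let $Z_{b,v}$ be the $y$-martingale with differences
$$r_k(j_v(k))-r_k(j_v(\rho_b+1)),\qquad k>\rho_b.$$
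On $\Omega_0$ we have $[Z_{b,v}]\le1$. Define $x$-martingales symmetrically. Let $\Delta$ be the largest absolute increment of any of these martingales over an interval on which its bracket grows by at most $\delta^2$.

Such an increment is a difference of two partial sums, with brackets at most $2\delta^2$, which start when the bracket first reaches some multiple of $\delta^2$. There are at most $(H/\delta)^C$ martingales and starting points. By (2.1), $\Delta\le H\delta^{1/2}/16$ outside an event of probability $(H/\delta)^Ce^{-H^2/4096\delta}$.

Fix a $\delta$-thin box $B$ and a time $t$, and take $a,b$ from Lemma 3.2. Split $B$ into

- a box contained in $\Lambda_t$, which contributes at most $\delta$ to $S(B,(0,t])$;
- two slab boxes, which contribute at most $\omega'+\delta$ each;
- one box in each of the two settled half-planes.

Consider the box $J\times K\subset\{k>\rho_b\}$, where $J=(j_1,j_2]$. Replacing $t$ by $v=v_b(t)$ costs $\delta$. The rows with $j_v(k)\ge j_2$ form a complete box and cost $\delta$. The rows with $j_v(k)\le j_1$ contribute nothing. The remaining rows form an interval $K'=(k_1,k_2]$ and contribute
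$$\sum_{k\in K'}\{r_k(j_v(k))-r_k(j_1)\}.$$

If $K$ is thin, this is the increment of $Z_{b,v}$ over $K'$ plus the complete sum over $(j_1,j_v(\rho_b+1)]\times K'$. It is at most $\Delta+\delta$ in absolute value.

If $J$ is thin, let $\rho_{b'}$ be the first grid level not less than $k_1$. The rows of $K'$ up to $\rho_{b'}$ form a slab box and cost $\omega'+\delta$. For any remaining rows use $Z_{b',v}$. The levels $j_v(\rho_{b'}+1)$ and $j_v(k)$ lie in $J$, so these rows again cost at most $\Delta+\delta$.

The other half-plane is symmetric. Altogether $|S(B,(0,t])|\le4\omega'+11\delta+2\Delta$. Hence
$$\omega(\delta)\le8\omega'+22\delta+4\Delta\le H\delta^{1/2}.\qquad\square$$

## 5. Counting oscillations

**LEMMA 5.1.** *On $\Omega_0$, outside an event of probability $C\lambda H^{-A}$, the statement $(\mathrm{II}_{\lambda/1024})$ and the statements $(\mathrm I_\delta)$, $\delta<\lambda$, imply $(\mathrm{II}_\lambda)$.*

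Let $\delta$ be the largest scale with $H\delta^{1/2}\le\lambda/2000$. Use the $\delta$-grid and the threshold $\gamma=\lambda/1024$. Put
$$M=(H/\lambda)^{A+23},\qquad Q=M^{120},\qquad\ell=Q^{200}.$$
Then $(H/\lambda)^q=\ell/M$. Under the hypotheses of Lemma 5.1, $m\le CM/H$ and every list has at most $\ell$ members.

For a time $u$, call an interval of rows *admissible* for $(a,b,u)$ if it is contained in $(\rho_b,n]$ and has the form
$$K=(k_u(\sigma_{a_2}),k_u(\sigma_{a_1})],\qquad a\le a_1\le a_2\le m.\tag{5.1}$$
The next lemma is proved in Section 6.

**LEMMA 5.2.** *Fix $a$ and $b$. Outside an event of probability $CM^{-20}$ the following holds. Suppose that $G\le1$, $m\le M$ and $|L_a|,|L'_b|\le\ell$. Suppose given $\ell/M^3$ windows with disjoint closures, each having one endpoint $u\in L_a$ and the other endpoint $v\in L'_b$. Then one of these windows $I$ satisfies*
$$|S([1,n]\times K,I)|\le2M^{-4}$$
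*for every $K$ admissible for $(a,b,u)$.*

PROOF OF LEMMA 5.1. Call a window *clean* if it contains no time $\tau(\sigma_a,\rho_b)$, and no time at which a grid row or grid column has a $\lambda/4000$-jump. There are at most $M^2$ such times. Over a clean window, any slab box has sum at most $\lambda/1000$.

Suppose that $(\mathrm{II}_\lambda)$ fails. Take $\ell/M$ disjoint windows with $|S(B,I)|\ge\lambda$ and discard those which are not clean.

(i) *Moving the endpoints into the lists.* For a window $I=(t,t']$, apply Lemma 3.2 at $t$ and at $t'$. Cut $B$ along the four grid levels which occur in each direction. One of the at most 25 pieces, say $B'$, has $|S(B',I)|\ge\lambda/25$.

The piece $B'$ is not a slab box. Nor does it lie in either of the complete rectangles supplied by Lemma 3.2, since these contain no term with time in the clean window $I$. So $B'$ lies in a half-plane $D$ settled at $t$ and in a half-plane $D'$ settled at $t'$. Let $\theta\le t$ and $\theta'\le t'$ be the corresponding list times. Then $\theta'>t$, and
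$$|S(B',(\theta,\theta'])|\ge\lambda/25-4\gamma\ge\lambda/30 .$$

There are at most $4(m+1)^2$ pairs $(D,D')$. Keep the windows with the most frequent pair, numbered in order. Since $D$ is settled at $t_{i+2}$, window $i+1$ cannot lie in $(\theta_{i+2},t_{i+2}]$. Hence
$$\theta_{i+2}>t_{i+1}\ge t'_i\ge\theta'_i.$$
Keep every second window $(\theta_i,\theta'_i]$ and again discard those which are not clean. At least $\ell/M^3$ windows remain, and their closures are disjoint.

(ii) *Passing to whole rows.* Let $I=(\theta,\theta']$ be clean, let $B'\subset\{j>\sigma_a,\ k>\rho_b\}$, and let $u$ be either endpoint of $I$. Deleting two slab boxes reduces $B'$ to $J\times(\rho_{b_1},\rho_{b_2}]$ with $b_1\ge b$.

Among terms with times in $I$, those in the rows $(\rho_{b_1},\rho_{b_2}]$ satisfy $j_\theta(\rho_{b_2})<j\le j_{\theta'}(\rho_{b_1})$. Conversely, those with $j_{\theta'}(\rho_{b_2})<j\le j_\theta(\rho_{b_1})$ lie in these rows. By cleanness the two intervals $(j_\theta(\rho_{b_i}),j_{\theta'}(\rho_{b_i})]$ contain no grid level. Deleting two more slab boxes therefore leaves the sum over the whole columns
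$$J'=J\cap(j_{\theta'}(\rho_{b_2}),j_\theta(\rho_{b_1})].$$

Repeat with the coordinates exchanged, first reducing $J'$ to $(\sigma_{a_1},\sigma_{a_2}]$. At the cost of four slab boxes we reach the whole rows $(k_{\theta'}(\sigma_{a_2}),k_\theta(\sigma_{a_1})]$. One more slab box gives the rows (5.1). These lie above $\rho_b$, because $\sigma_{a_2}\le j_\theta(\rho_{b_1})$. If the box is exhausted on the way, take $K$ empty.

Nine slab boxes cost at most $9\lambda/1000$. So each of our windows has an admissible $K$ with
$$|S([1,n]\times K,I)|\ge\lambda/50.\tag{5.2}$$

(iii) *The contradiction.* If one of $D,D'$ is $\{j>\sigma_a\}$ and the other is $\{k>\rho_b\}$, then (5.2) contradicts Lemma 5.2.

Otherwise, by symmetry, we may suppose that both are of the second kind. Let $b$ be the larger of their indices, and use (ii) with $a=0$. Both endpoints of each window lie in $L'_b$, so the row sums over the window form a $y$-martingale after $\rho_b$. Its bracket is at most $e(I)$, and by (2.5) one window has $e(I)\le M^{-12}$. Apply (2.1) to the at most $M\ell^2$ martingales concerned. Outside an event of probability $CM\ell^2e^{-M^2/8}$, the left side of (5.2) is at most $M^{-5}$ for this window. This is again a contradiction. □

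PROOF OF PROPOSITION 2.1. We always have $\omega(\delta)\le n\delta$ and $\mathcal N(\lambda)\le T$. Both statements therefore hold at all sufficiently small scales. Lemmas 4.1 and 5.1 derive them at each scale from strictly smaller scales, and the exceptional probabilities sum to at most $CH^{-A}$. Finally $S^*f\le\omega(1)$ when $G\le1$. □

## 6. Windows with one endpoint of each kind

We now prove Lemma 5.2. Write $\sigma=\sigma_a$ and $\rho=\rho_b$. Let $L$ and $L'$ consist of the first $\ell$ members of $L_a$ and $L'_b$.

Here $u$ may depend on all of $y$ and $v$ on all of $x$, so the sum between them is a martingale in neither direction. We shall construct an $x$-predictable cutoff and a $y$-predictable cutoff, both a little later than the window, whose difference can be handled by (2.3).

(i) *Anticipating the list $L'$.* Put $R=\ell/M^{20}$. For times $u_1<u_2<u_3$, let $\mathcal D(u_1,u_2,u_3)$ be the event that $L'$ has at least $R$ members in each of the open intervals $(u_1,u_2)$ and $(u_2,u_3)$.

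For $j=0,\dots,n$ in turn, proceed as follows. As long as some triple has $\Pr(\mathcal D\mid\mathcal X_j)\ge M^{-80}$ and no marked time in $(u_1,u_3)$, take the first such triple in a fixed order and *mark* $u_2$. Call $j$ the *arrival* of this mark. The marks with arrival at most $j$ are $\mathcal X_j$-measurable.

Call a mark successful if its event $\mathcal D$ occurs. The successful marks cut the time axis into intervals each holding at least $R$ members of $L'$, so there are at most $M^{20}$ of them. The expected number of all marks is therefore at most $M^{100}$. By Doob's inequality, outside an event of probability $2M^{-20}$,
$$\Pr(\text{more than }Q\text{ marks}\mid\mathcal Y_k)\le\tfrac12\quad\text{for all }k.\tag{6.1}$$

Keep the first $Q$ marks. If there are fewer, add dummy marks with time $0$ and arrival $n+1$. Let $\mu$ be the measure on pairs (arrival, time) which gives each mark mass $1/Q$, an arrival $j$ being spread uniformly over $(j-1,j]$. Put
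$$\mu_k=E(\mu\mid\mathcal Y_k),\qquad w=1/(2Q).$$

Take any $\mathcal X_\sigma$-measurable triple. Let $\rho^*$ be the least $k$ with $\Pr(\mathcal D,\ \rho\le k\mid\mathcal X_\sigma)\ge M^{-80}$, or $\infty$ if there is none. Then $\Pr(\mathcal D,\ \rho<\rho^*)\le M^{-80}$.

Suppose that $\rho\ge\rho^*$ at the point $(x,y)$, and freeze the values of $\sigma$, $\rho^*$ and the triple. The event $\mathcal D\cap\{\rho\le\rho^*\}$ involves only $x$ and the first $\rho^*$ signs of $y$. Its conditional probability at level $\sigma$ is thus unchanged when $y$ is replaced by any $y'$ sharing those signs. Every such $y'$ has, by level $\sigma$, a mark in $(u_1,u_3)$.

Let $L^\circ$ consist of every $R$th member of $L$. It supplies at most $M^{60}$ triples. Using (6.1), we conclude that outside an event of probability $3M^{-20}$, every triple from $L^\circ$ for which $\mathcal D$ occurs satisfies
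$$\mu_k\{\text{arrival}\le\sigma,\ \text{time}\in(u_1,u_3)\}\ge w\quad\text{for all }k\ge\rho.\tag{6.2}$$

(ii) *A scale on the time axis.* For $0\le s\le1$, take the part of $\mu_k$ of mass $s$ with the earliest arrivals. Let $g_k(s,t)$ be the mass which this part gives to times at most $t$. Put
$$\hat s_k=\mu_k\{\text{arrival}\le\sigma\},\qquad\hat g_k(s,t)=g_k(\min(s,\hat s_k),t).$$
Then $g_k$ is $\mathcal Y_k$-measurable. The whole sequence $(\hat g_k)_{k\ge0}$ is $\mathcal X_\sigma$-measurable.

**LEMMA 6.1.** *Let $v$ be a $\mathcal Y_\rho$-measurable time, let $s$ be fixed, and let $0<\varepsilon\le1$. Then $[\rho,n]$ can be cut into intervals, of expected number at most $6\varepsilon^{-4}$, on each of which $k\mapsto g_k(s,v)$ oscillates by at most $6\varepsilon$.*

PROOF. Let $\nu_k$ be the arrival marginal of $\mu_k$, and let $\nu'_k$ be its part with time at most $v$. For a partition $\Pi$ of the line into intervals, interpolate linearly between the points $(\nu_k(-\infty,z],\nu'_k(-\infty,z])$, where $z$ runs over the endpoints of $\Pi$.

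Start at $k=\rho$ with the trivial partition. Whenever the interpolant at $s$ differs from $g_k(s,v)$ by more than $\varepsilon$, add an $s$-quantile of $\nu_k$ to $\Pi$. This removes the discrepancy. The quantity
$$\sum_{J\in\Pi}\nu'_k(J)^2/\nu_k(J)$$
lies in $[0,1]$. By convexity it is a submartingale while $\Pi$ is fixed, and each addition raises it by at least $\varepsilon^2$. The expected number of additions is thus at most $\varepsilon^{-2}$.

Each added endpoint, and the endpoint $+\infty$, carries two martingales with values in $[0,1]$. Each of these has on average at most $\varepsilon^{-2}$ $\varepsilon$-jumps. Cut $[\rho,n]$ at all additions and jumps. The interpolants are $1$-Lipschitz, so between cuts their value at $s$ moves by at most $4\varepsilon$. □

(iii) *The two cutoffs.* Let $\psi(z)=\psi_0(z/w)$, where $\psi_0$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty,0.2]$ and to $0$ on $[0.3,\infty)$. Put $s_i=iw/10$ for $0\le i\le20Q$. For $v<v^+$ in $L'$ and $k\ge\rho$, define
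$$\alpha^i_k=\min\{w,\ g_k(s_i,v^+)-g_k(s_i,v)\},\qquad\beta^i_k=\psi(\alpha^i_k/3)\,g_k(s_i,v).$$
Note that $0\le\alpha^i_k-\alpha^{i-1}_k\le w/10$.

Let $\varepsilon=Q^{-7}$. The *lagged version* $\bar X$ of a sequence $X$ starts at the same value as $X$. Thereafter $\bar X_k$ is the point of $[X_k-\varepsilon,X_k+\varepsilon]$ nearest to $\bar X_{k-1}$. This is the play operator of Krasnosel'skii and Pokrovskii (1989). For $i\ge1$ put $p^i_k=(\bar\alpha^{i-1}_k,\bar\alpha^i_k,\bar\beta^i_k)$, and define
$$\Psi^i_k(p,t)=\{\psi(p_1)-\psi(p_2)\}\,\psi\big(4\{g_k(s_i,t)-p_3\}\big),\qquad W_{jk}=\sum_i\Psi^i_{k-1}(p^i_{k-1},\tau(j,k)).$$
For $k>\rho$, the weight $W_{jk}$ is $\mathcal Y_{k-1}$-measurable.

For $u<u^+$ in $L$, define $\hat\alpha$, $\hat\beta$, $\hat p$ and $\hat W$ in the same way from $\hat g$, $u$ and $u^+$, but start the lagged versions at $k=0$. All of these are $\mathcal X_\sigma$-measurable.

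Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+1}$, and put $\mathbf d_{jk}=d_{jk}(\mathbf e_0+\mathbf e_j)$. A weighted sum of the $\mathbf d_{jk}$ records the total in coordinate $0$ and the column sums in the other coordinates. Let $Z^i$ be the $y$-martingale whose $k$th difference, for $k>\rho$, is the function
$$z\mapsto\sum_{j:\ \tau(j,k)>v}\mathbf d_{jk}\,\Psi^i_{k-1}(p^i_{k-1}+z,\tau(j,k)).$$
We regard it as an element of the Sobolev space $H^3((-1,1)^3;\mathbb R^{n+1})$, which embeds in $C^1$.

Since $g_{k-1}(s_i,\tau(j,k))$ is monotone in $j$, each derivative of order at most three of the weight has supremum and total variation in $j$ at most $CQ^3$. Summation by parts gives $[Z^i]\le C_0Q^6$ when $G\le1$.

Call the pair $(v,v^+)$ *bad* if, for some $i$, either

- $[Z^i]\le C_0Q^6$ and $V(Z^i)>Q^5$; or
- $[\rho,n]$ cannot be cut into at most $Q^{35}$ intervals on each of which $\alpha^i$ and $\beta^i$ oscillate by at most $\varepsilon/2$.

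Both $\alpha^i$ and $\beta^i$ are $CQ$-Lipschitz functions of $g_k(s_i,v)$ and $g_k(s_i,v^+)$. By (2.2) and Lemma 6.1, a given pair of positions is bad with probability at most $CQ(Q^{-4}+Q^{32-35})\le CQ^{-2}$. Outside an event of probability $C/Q$, at most $\ell^2/Q$ pairs are bad.

(iv) *Choosing two windows.* Cut the time axis at every $Q^{100}$th member of $L'$. Call a piece heavy if its $\mu_k$-mass exceeds $\eta=Q^{-95}$ for some $k\ge\rho$. The pieces are $\mathcal Y_\rho$-measurable, so by Doob's inequality the expected number of heavy pieces is at most $Q^{95}$. Outside an event of probability $1/Q$ there are at most $Q^{96}$. All but $CQ^{196}$ of the given windows then lie inside a piece which is not heavy. Call these windows light.

Group the given windows, in order, into runs of $R$. There are $M^{17}$ runs. The span of each run contains $R$ members of $L'$ and a member of $L^\circ$. By (2.5), some seven consecutive runs span a window of energy at most $M^{-12}$.

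Take $u_1,u_2,u_3\in L^\circ$ in the spans of the second, fourth and sixth of these runs. Then $\mathcal D(u_1,u_2,u_3)$ occurs, so (6.2) holds. At least half of the windows in each run are light, and $R^2/4>\ell^2/Q$. We can therefore choose a light window $I$ in the first run, with endpoints $u,v$, and a light window in the seventh, with endpoints $u^+,v^+$, so that $(v,v^+)$ is not bad.

(v) *Comparing the cutoffs.* Let $k\ge\rho$. If $s_i\le\hat s_k$, then $\hat g_k(s_i,\cdot)=g_k(s_i,\cdot)$. If $s_i\ge\hat s_k$, then (6.2) gives $\alpha^i_k=\hat\alpha^i_k=w$ and $\beta^i_k=\hat\beta^i_k=0$. Since both windows are light, in either case
$$|\hat\alpha^i_k-\alpha^i_k|+|\hat\beta^i_k-\beta^i_k|\le\eta':=CQ^{-94}.\tag{6.3}$$

The coefficients $\psi(\bar\alpha^{i-1}_k)-\psi(\bar\alpha^i_k)$ telescope to $1$. Their absolute values sum to at most $1+CQ\varepsilon/w\le2$. A coefficient vanishes unless $0.2w-\varepsilon\le\alpha^i_k\le w/2$, and in that case $s_i<\hat s_k$ and $\beta^i_k=g_k(s_i,v)$. The same statements hold for the hatted quantities, with $u$ in place of $v$. Consequently, for $k>\rho$,
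$$\hat W_{jk}=\sum_i\Psi^i_{k-1}(\hat p^i_{k-1},\tau(j,k)),\qquad\hat W_{jk}=1\ \text{ if }\tau(j,k)\in I,\qquad W_{jk}=0\ \text{ if }\tau(j,k)>v^+.\tag{6.4}$$

We next show that, on $[\rho,n]$,
$$\max_k|\hat p^i_k-p^i_k|+V_{3/2}(\hat p^i-p^i)\le C\varepsilon.\tag{6.5}$$
Let $\zeta$ be one coordinate of $\hat p^i-p^i$. On each of the at most $Q^{35}$ intervals in the definition of a bad pair, both input sequences oscillate by at most $\varepsilon$. The intervals $[X_k-\varepsilon,X_k+\varepsilon]$ then have a common point, towards which the lagged version moves monotonically. Hence $V_1(\zeta)\le2Q^{35}$.

Projection onto an interval is nondecreasing and $1$-Lipschitz. So $\zeta_k$ lies between $\zeta_{k-1}$ and the difference of the inputs at $k$, which by (6.3) is in $[-\eta',\eta']$. Let $\zeta^\circ$ be $\zeta$ truncated to $[-\eta',\eta']$. Then $\zeta-\zeta^\circ$ is monotone and bounded by $|\zeta_\rho|\le\varepsilon+\eta'$, while
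$$V_{3/2}(\zeta^\circ)\le\{(2\eta')^{1/2}\,2Q^{35}\}^{2/3}\le CQ^{-8}.$$
This proves (6.5).

(vi) *The estimate.* Let $K$ be admissible, and let all sums be over $k\in K$ and all $j$. By (6.4),
$$\pm\sum_{\tau\in I}\mathbf d_{jk}=\sum_{\tau>u}\mathbf d_{jk}\hat W_{jk}-\sum_{\tau>v}\mathbf d_{jk}W_{jk}-\sum_{\tau>v}\mathbf d_{jk}(\hat W_{jk}-W_{jk})=:T_1-T_2-T_3.$$

The $i$th term of $T_3$ is obtained by evaluating the $k$th difference of $Z^i$ at $\hat p^i_{k-1}-p^i_{k-1}$, subtracting its value at $0$, and summing over $K$. By (2.3) and (6.5),
$$\|T_3\|\le CQ\cdot Q^5\varepsilon\le C/Q.$$

The sum $T_2$ is an increment of a $y$-martingale which starts at $\rho$ and is indexed by $(v,v^+)$. By (6.4) only times in $(v,v^+]$ contribute. Along each row the weights have total variation at most $2$, so the bracket is at most $Ce((v,v^+])\le CM^{-12}$. By (2.1), $\|T_2\|\le M^{-5}$ outside an event of probability $C\ell^2e^{-M^2/C}$.

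It follows that the column sums of $T_1$ have Euclidean norm at most
$$e(I)^{1/2}+\|T_2\|+\|T_3\|\le2M^{-5}.$$
These column sums are the differences of an $x$-martingale indexed by $(u,u^+,a_1,a_2)$. Indeed, for $a'\ge a$ the indicator of $\{\tau(j,k)>u,\ k\le k_u(\sigma_{a'})\}$ vanishes unless $j>\sigma_{a'}$, so its product with $\hat W_{jk}$ is $\mathcal X_{j-1}$-measurable. By (5.1), each weight in $T_1$ is a difference of two such products.

By (2.1), coordinate $0$ of $T_1$ is at most $M^{-4}$ in absolute value outside an event of probability $C\ell^2M^2e^{-M^2/8}$. Hence $|S([1,n]\times K,I)|\le2M^{-4}$, and Lemma 5.2 is proved. □

## 7. The maximal inequality

PROOF OF THEOREM C. We first keep to the setting of Section 2. Let $A\ge2$ be an integer and $\|f\|_{3A}=1$. Apply Proposition 2.1, with exponent $3A$, to $f/CH$. By (2.4), $\Pr(S^*f>CH^2)\le CH^{-3A}$. Hence, for all $f$,
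$$\|S^*f\|_A\le C\|f\|_{3A}.\tag{7.1}$$

We localise (7.1) by random translation, following Stein (1961). Suppose that $\|f\|_2^2$ and $\|f\|_{3A}^{3A}$ are at most $\kappa\le1$, and that $\Pr(S^*f\ne0)\le64\kappa$. Let $g$ be the sum of $\lceil1/\kappa\rceil$ independent uniform translates of $f$ on the group $\{-1,1\}^{2n}$, each with an independent random sign. Rosenthal's inequality gives $E\|g\|_{3A}^{3A}\le C$.

The partial sums commute with translations. By Lévy's inequality and (7.1), the maximum of $\lceil1/\kappa\rceil$ independent copies of $S^*f$ has bounded $A$th moment. Thus $E\{(S^*f)^A;\,S^*f>C\}\le C\kappa$. With the bound on the support this gives
$$\|S^*f\|_A^A\le C\kappa.\tag{7.2}$$

Now decompose a general $f$ as in Chang and Fefferman (1980). Let $U_l=\{[f]^{1/2}>2^l\}$ for integers $l$. Assign $d_{jk}$ to $f^{(l)}$ on the event that $l$ is the largest integer with
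$$\Pr(U_l\mid x_1,\dots,x_{j-1},y_1,\dots,y_{k-1})>\tfrac12 .$$
By Cairoli's inequality, the functions $S^*f^{(l')}$ with $l'\ge l$ all vanish outside one event of probability at most $64\Pr(U_l)$.

Each $|d^{(l)}_{jk}|$ is at most twice the conditional expectation, given the same signs, of $|d^{(l)}_{jk}|1_{U_{l+1}^c}$. Apply the vector inequality for conditional expectations (Stein, 1970) in each variable, and then Burkholder's inequality. This gives $\|f^{(l)}\|_r\le C_r2^l\Pr(U_l)^{1/r}$ for $1<r<\infty$. By (7.2),
$$\Pr(S^*f>2^h)\le64\Pr(U_h)+C2^{-hA}\Big\{\sum_{l<h}2^l\Pr(U_l)^{1/A}\Big\}^A.$$
For $1<p<A$, multiply by $2^{hp}$ and sum over $h$. Hardy's inequality yields
$$\|S^*f\|_p^p\le C\sum_l2^{lp}\Pr(U_l)\le C\|f\|_p^p.$$
The terms with $j=0$ or $k=0$, omitted so far, are controlled by Doob's inequality. This proves the theorem for coin tossing.

For general filtrations it suffices to treat finitely many $\Lambda_t$. By approximation we may take the $\sigma$-fields to be finite, with dyadic rational conditional probabilities. Generating each refinement from fresh coins then realises the $f_{jk}$ as values of a coin tossing martingale along subsequences of the levels. Lower sets correspond to lower sets, so the general case follows. □

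## 8. Hyperbolic means

PROOF OF THEOREM B. We begin on the torus. Let $P_t$ be the heat semigroup on the circle, with multiplier $e^{-tk^2}$, and let $X$ be its stationary Markov process. As in Rota (1962), $P_tg(X_0)$ is obtained by conditioning $g(X_0)$ first on $\sigma(X_s,s\ge t/2)$ and then on $X_0$. Apply Theorem C to two independent copies of $X$ and finite decreasing sequences of times. Then condition on the starting points.

Let $U$ and $U'$ be independent standard exponential variables. The mixed difference of $P_t\otimes P_{t'}$ over a cell of the time grid has as its multiplier the probability that $(U/k^2,U'/l^2)$ lies in that cell. The cells meeting $\{tt'>\lambda^2\}$ form lower sets, which increase as $\lambda$ decreases. On refining and enlarging the grid we obtain the maximal inequality for the multipliers $m_0(\lambda kl)$, where
$$m_0(z)=\Pr(UU'>z^2).$$

Let $m$ be even, and put $h(s)=m(e^s)-m(0)m_0(e^s)$. The difference $m(\lambda kl)-m(0)m_0(\lambda kl)$ vanishes when $kl=0$. Otherwise it equals
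$$\frac1{2\pi}\int\hat h(\gamma)\,\lambda^{i\gamma}|k|^{i\gamma}|l|^{i\gamma}\,d\gamma;$$
compare Cowling (1983). The multiplier $|k|^{i\gamma}|l|^{i\gamma}$ has norm at most $C_p(1+|\gamma|)^2$ on $L^p$, and norm $1$ on $L^2$.

For the smooth choices of $m$, the function $h$ and its first four derivatives are integrable, so $\int|\hat h|(1+|\gamma|)^2<\infty$. For the Riesz means, $\hat h(\gamma)=O(|\gamma|^{-1-\alpha})$. In each case Minkowski's inequality gives the asserted maximal bound. The odd part of a Schwartz function vanishes at $0$, and is handled in the same way after applying the double Hilbert transform to $f$.

The bound passes to the plane by the transference theorem of Kenig and Tomas (1980). Convergence holds for smooth $f$ of compact support, and hence almost everywhere for all $f\in L^p$. □

## 9. Consistency of the Bayes estimate

PROOF OF THEOREM A. Put
$$a_{kl}=(1+w_{kl}/N)^{-1},\qquad A_NF=\sum a_{kl}F_{kl}\phi_{kl}.$$
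Extend $F$ to the torus by even reflection. On the interaction, $A_N$ is the operator of Theorem B with $m(z)=(1+z^2)^{-1}$. On each main effect it is dominated by the Hardy–Littlewood maximal function. So $\sup_N|A_NF|\in L^p$ for $1<p<\infty$. Since each $a_{kl}\to1$, it follows that $A_NF\to F$ almost everywhere.

We show next that, for each fixed $\mathbf x$,
$$\hat F_N(\mathbf x)-A_NF(\mathbf x)\to0\quad\text{almost surely}.\tag{9.1}$$
Let $\Phi(\mathbf x)=(a_{kl}^{1/2}\phi_{kl}(\mathbf x))\in\ell^2$. Then
$$\|\Phi(\mathbf x)\|^2\le\kappa:=4\sum a_{kl}=O(N^{1/2}\log N).$$
Let $D$ and $\xi$ be the centred sample means of $\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_i)$ and of $\{Y_i-A_NF(\mathbf x_i)\}\Phi(\mathbf x_i)$. The normal equations give
$$\hat F_N(\mathbf x)-A_NF(\mathbf x)=\langle\Phi(\mathbf x),(I+D)^{-1}\xi\rangle.$$

Every moment of the residuals $Y_i-A_NF(\mathbf x_i)$ is bounded in $N$. The Marcinkiewicz–Zygmund inequality therefore gives $E\|\xi\|^p\le C_p(\kappa/N)^{p/2}$. The operator Bernstein inequality (Minsker, 2017) shows that $\Pr(\|D\|>N^{-0.24})$ is summable. Almost surely, then, $\|D\|$ and $\|\xi\|$ are eventually at most $N^{-0.24}$. Replacing $(I+D)^{-1}$ by $I$ thus causes an error which is $O(N^{-1/5})$.

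The kernel $\langle\Phi(\mathbf x),\Phi(\cdot)\rangle$ is bounded by $\kappa$, and so is its squared $L^2$ norm. By Hölder's inequality, the summands of $\langle\Phi(\mathbf x),\xi\rangle$ have variance $O(\kappa^{1.1})$. Rosenthal's inequality gives $E\langle\Phi(\mathbf x),\xi\rangle^6=O(N^{-6/5})$. This proves (9.1), and Fubini's theorem gives (i).

For (ii), suppose that the functionals $F\mapsto A_NF(0,0)$ on continuous functions had bounded norms. The main effects contribute measures of bounded mass. So $(1+\lambda_N^2k^2l^2)^{-1}$ would be the Fourier coefficients of measures of bounded mass, with $\lambda_N\to0$. By rescaling (de Leeuw, 1965), $(1+\xi_1^2\xi_2^2)^{-1}$ would be the Fourier transform of a finite measure, and hence uniformly continuous. But it equals $1$ at $(z,0)$ and $\frac12$ at $(z,1/z)$. The uniform boundedness principle and (9.1) now give (ii). □

NOTES. 1. The convergence $A_NF\to F$ almost everywhere needs only $F\in L^p$ for some $p>1$. The higher moments in Theorem A serve only to control the sampling error.

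2. Theorem A does not cover nonuniform designs, or smoothing parameters chosen by cross validation.

3. The proof is two-dimensional. Lemma 3.2, and the passage from boxes to rows in Section 5, use the fact that the boundary of a planar lower set is a monotone path. We have not proved Theorems A, B and C for three or more factors.
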